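# The Bayesian Regret of Posterior Sampling with Resampling within Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior sampling for reinforcement learning is usually analyzed with one sample of the environment per episode. Some algorithms, including the decision-pretrained transformer in its deployed form, instead behave as if they resampled at every step. Examples show that this can delay learning, but the regret rate has remained open. We determine the worst-case rate over all priors, for any number $m\ge2$ of draws per episode. Over $K$ episodes of a tabular Markov decision process, it is $K^{1-1/m}$ up to logarithmic factors. With $S$ states, $A$ actions, horizon $H\ge\log_2^2S$, evenly spaced draws, and transitions of bounded support, the coefficient is $S(AH)^{1/m}$, up to logarithms and a factor of order $m$. If only the entropy of the prior and a coverability coefficient are bounded, the rate is $K^{1-1/(m+1)}$, again with matching bounds. The upper bounds rest on an entropy inequality that compares dependent and independent draws.

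## I. Introduction

In episodic reinforcement learning, an agent controls an unknown Markov decision process (MDP) during $K$ episodes of $H$ steps. In the Bayesian formulation, the parameters $\Theta$ of the MDP follow a known prior. Performance is measured by the *Bayesian regret*, the expected reward lost relative to an agent that knows $\Theta$.

Posterior sampling [1] draws parameters from the posterior and acts optimally for them. In an MDP, one must also decide how long to keep a draw. Strens [2] keeps it for a whole episode. With $S$ states and $A$ actions, this choice has regret of order $\sqrt K$ up to logarithms [3]. Its leading term is minimax optimal and scales as $\sqrt{SAK}$ for arbitrary priors [4].

Much less is known when the agent resamples within an episode. This case arises whenever an agent samples its actions from a predictor of the optimal action. The decision-pretrained transformer of Lee et al. [5] is an example. They prove that a modified version of their method is equivalent to sampling once per episode, and leave the gap with the implemented version to future work.

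Russo et al. [6, Section 7.5] give a chain on which resampling at every step needs exponentially many episodes. Their example does not determine the rate in $K$: it is compatible with regret $2^H\sqrt K$, and also with linear worst-case regret. The convergence rates in [7], [8] assume that every state-action pair is informative about the parameters. Gouverneur et al. [9] bound the regret of per-step sampling by Wasserstein and total variation distances, which they turn into explicit rates for bandit problems. To our knowledge, no sublinear rate was known for general MDPs and priors.

We give upper and lower bounds with the same exponent for every number $m\ge2$ of draws per episode. The exponent has a simple explanation. A plan that is optimal with posterior probability $u$ may be completed only when all $m$ draws support it, which has probability $u^m$. For $u\approx K^{-1/m}$, the agent may never test the plan and then loses about $u$ per episode. Most of the work goes into showing that no prior produces a worse exponent in a tabular MDP.

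*Structure of the paper.* Section II lists the results, and Section III fixes the notation. Section IV defines the model and the algorithms. The upper bounds are in Section V and the lower bounds in Section VI. Section VII concludes, and the appendices contain the longer proofs.

## II. Contributions

Our results hold whether or not the posterior is updated during an episode. The contributions are:

1. Proving an inequality that compares the trajectory of $m$ arbitrarily dependent policies with that of $m$ independent ones (Lemma 2).
2. Bounding the regret at the rate $K^{1-1/(m+1)}$ in terms of mutual information and coverability, with no dependence on the number of states (Proposition 1).
3. Improving the rate to $K^{1-1/m}$ for tabular MDPs (Proposition 2).
4. Constructing priors that match both bounds (Propositions 3 and 4), and showing that a fixed uniform prior already forces the exponent $1-1/m$ (Proposition 5).
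5. Deducing that per-step resampling can need $\exp(\Omega(H^2\log A))$ episodes on problems that exhaustive search solves in $A^H$ episodes, and that this order is the worst possible (Corollary 1).

## III. Notations and preliminaries

Capital letters denote random variables and sizes, and calligraphic letters denote sets. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. We write $\mathrm{Ent}$ for the Shannon entropy, $\mathrm I$ for the mutual information, $\mathrm{KL}$ for the relative entropy, and $\mathrm{TV}$ for the total variation distance.

For distributions $P,Q$ with densities $p,q$, the squared Hellinger distance is
$$\mathrm{Hel}^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}.$$
We use that $\mathrm{Hel}$ is a metric, that $2\,\mathrm{Hel}^2\le \mathrm{KL}$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Since $q\le 2p+2(\sqrt p-\sqrt q)^2$, every function $F$ with values in $[0,1]$ satisfies
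$$\mathbb E_Q[F]\le 2\,\mathbb E_P[F]+2\,\mathrm{KL}(P\|Q).\tag{1}$$
Changes of measure of this kind are standard in interactive decision making [10].

## IV. Model and Definitions

### A. Episodic Markov decision process

The state set $\mathcal S$ and the action set $\mathcal A$ are finite, of sizes $S$ and $A$. Let $\mathcal Z$ be the set of triples $z=(h,s,a)$ with $1\le h\le H$. An episode starts at $S_1\sim\rho$, where $\rho$ is known. At step $h$, the agent takes an action $A_h$. With $Z_h=(h,S_h,A_h)$, the next state is drawn from $p_\Theta(\cdot|Z_h)$. The parameter $\Theta$ is drawn once from an arbitrary prior on a standard Borel space.

The trajectory is $T=(Z_1,\dots,Z_H,S_{H+1})$, and its return is $R(T)=\sum_h r(Z_h,S_{h+1})$ for a known function $r\ge0$. Returns are normalized so that $R\le1$ on every trajectory that is possible under some parameter. Unknown rewards with finitely many values can be included in the next state.

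A *policy* is a map $\pi:(h,s)\mapsto a$. A *strategy* may also use the past and private randomness. We write $P_\theta^\varphi$ for the law of the trajectory of a strategy $\varphi$ under $\theta$, and $V_\theta(\varphi)$ for its expected return. The policy $\pi_\theta$ is obtained by backward induction in $\theta$, with ties broken by a fixed ordering of the actions. It is optimal from every step and state.

Let $T_k$ be the trajectory of episode $k$, let $D_k=(T_1,\dots,T_{k-1})$, and let $\nu_k$ be the law of $\Theta$ given $D_k$. Whatever the agent does, the posterior is proportional to the prior times the probabilities of the observed transitions.

**Definition 1.** The *Bayesian regret* and the *information gain* after $K$ episodes are
$$\mathrm{BR}_K=\sum_{k=1}^K\mathbb E\big[V_\Theta(\pi_\Theta)-R(T_k)\big],\qquad I_K=\mathrm I(\Theta;D_{K+1}).$$

For a discrete prior, $I_K\le\mathrm{Ent}(\Theta)$.

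### B. Posterior sampling with $m$ draws

Fix $m\ge2$ and steps $1=h_1<\dots<h_m<h_{m+1}=H+1$. *Block $j$* consists of the steps $h_j,\dots,h_{j+1}-1$. The *splice* $[\pi^1,\dots,\pi^m]$ is the policy that follows $\pi^j$ in block $j$.

**Definition 2.** At step $h_j$ of episode $k$, *posterior sampling with $m$ draws* uses fresh randomness to sample a parameter $\Theta_{k,j}$, and it follows $\pi_{\Theta_{k,j}}$ in block $j$. The *frozen* version samples from $\nu_k$. The *updated* version samples from the posterior $\nu_{k,j}$ given $D_k$ and the current trajectory up to $S_{h_j}$.

All statements about $\mathrm{BR}_K$ below apply to both versions.

**Remark 1.** For $m=H$, the frozen version plays $a$ at $(h,s)$ with probability $\mathbb P(\pi_\Theta(h,s)=a\mid D_k)$. This is the exact minimizer of the pretraining loss of [5] when query states are independent of the task and contexts are collected without access to $\Theta$. The updated version is per-step Thompson sampling, as in [7]–[9].

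### C. Coverability

We use the state version of the coverability coefficient of Xie et al. [11]. Let $g_\theta(h,s)=\max_\pi P^\pi_\theta(S_h=s)$, and write $g_\theta(z)=g_\theta(h,s)$ for $z=(h,s,a)$.

**Definition 3.** The *coverability* at step $h$ is $C_h=\sup_\theta\sum_s g_\theta(h,s)$. We also set
$$\Psi=\prod_{j=2}^m C_{h_j},\qquad G=A\sum_{h=1}^H C_h .$$

Then $\sum_z g_\theta(z)\le G$ and $1\le C_h\le\min\{S,A^{h-1}\}$. The bound $A^{h-1}$ follows by comparing any policy with uniformly random actions.

## V. Upper bounds on the Bayesian regret

The analysis with one draw bounds the regret by estimation errors along the trajectory of the sampled policy [3]. With several draws, the agent does not follow that trajectory. We first show how much of it the agent still sees.

For $f:\mathcal Z\to[0,\infty)$ and parameters $\theta,\theta'$, write
$$f\langle T\rangle=\min\Big\{1,\sum_{h=1}^H f(Z_h)\Big\},\qquad e_{\theta,\theta'}(z)=\mathrm{Hel}^2\big(p_\theta(\cdot|z),p_{\theta'}(\cdot|z)\big).$$

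### A. Two inequalities for trajectories

**Lemma 1.** Let $\varphi$ be a strategy, $P=P^\varphi_\theta$, $P'=P^\varphi_{\theta'}$, and $e=e_{\theta,\theta'}$. Then
$$\text{(a)}\quad \mathrm{TV}(P,P')\le7\,\mathbb E_P\sqrt{e\langle T\rangle},\qquad\qquad\text{(b)}\quad \mathbb E_P\,e\langle T\rangle\le10\,\mathrm{Hel}^2(P,P').$$

*Intuition of the proof.* Both parts follow the square root of the likelihood ratio along the trajectory. They are variants of the Hellinger-process bounds of [12], and (a) uses a domination argument in the style of Lenglart [13]. Appendix A gives a direct proof.

**Remark 2.** For bounded rewards, total variation gives tighter regret bounds than relative entropy [9]. Here the difference affects the exponent. If two models differ only at a triple reached with probability $u$, then (a) is of order $u$, whereas taking the square root outside the expectation gives $\sqrt u$.

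**Lemma 2.** Fix $\theta$, and let $\pi^1,\dots,\pi^m$ be random policies with any joint law. Let $P$ be the law of the trajectory of $[\pi^1,\dots,\pi^m]$ under $\theta$. Let $Q$ be the corresponding law for independent policies with the same marginals. Then, for every $f:\mathcal Z\to[0,\infty)$,
$$\mathbb E_P\sqrt{f\langle T\rangle}\le\tfrac52\big(\Psi\,\mathbb E_Q f\langle T\rangle\big)^{1/m}.$$

*Intuition of the proof.* We tilt $P$ toward trajectories on which $f$ is large, and then replace the tilted law by a Markov chain with the same marginal on each block. This chain can be compared with $Q$ block by block. Each boundary costs the entropy of a single state, which coverability controls. Gluing marginals in this way is the technique used in entropy proofs of Sidorenko-type inequalities [14], [15]. The details are in Appendix A.

### B. A general regret bound

Let $\Theta'_k\sim\nu_k$ be conditionally independent of $\Theta$ given $D_k$. In the next lemma, $f_k$ plays the role of a bound on the error of this sample.

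**Lemma 3.** For each $k$, let $f_k:\mathcal Z\to[0,\infty)$ be determined by $(D_k,\Theta)$. Define
$$\beta=\sum_{k=1}^K\mathbb E\sum_z g_\Theta(z)\,\mathbb 1\{e_{\Theta,\Theta_k'}(z)>f_k(z)\},\qquad M=\sum_{k=1}^K\mathbb E\,f_k\langle T_k\rangle .$$
Then
$$\mathrm{BR}_K\le\sqrt{mKI_K/2}+7m\beta+18m\big(2\Psi(M+mI_K)\big)^{1/m}K^{1-1/m}.$$

*Intuition of the proof.* The regret of a frozen episode splits into $m$ terms. The $j$-th term is bounded by the errors met by an agent that keeps its $j$-th draw until the end of the episode. Lemma 2 compares that agent with the frozen one. The updated agent differs from the frozen one only when it learns something during the episode, so the difference is charged to $I_K$. The complete argument is in Appendix A.

### C. Large state spaces

The first bound extends the information-theoretic analysis of Russo and Van Roy [16] to several draws.

**Proposition 1.** For every prior,
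$$\mathrm{BR}_K\le100\,m\,(\Psi\,G\,I_K)^{1/(m+1)}\,K^{1-1/(m+1)}.$$
If $C_h\le C$ for all $h$, then $\Psi G\le C^mAH$.

*Intuition of the proof.* We take $f_k(z)$ to be the posterior quantile of the error at level $1-1/t$. Then $\beta\le KG/t$, and Lemma 1(b) gives $M\le10tI_K$. It remains to optimize $t$. See Appendix B.

### D. Tabular MDPs

Let $\Gamma\le S$ bound the support size of every distribution $p_\theta(\cdot|z)$. The supports need not be known. Set $\iota=\log(SAH(K+1))$.

**Proposition 2.** For every prior,
$$\mathrm{BR}_K\le110\,m\,S\,(\Gamma AH\iota^2)^{1/m}\,K^{1-1/m}.$$

*Intuition of the proof.* We take $f_k(z)$ to be a confidence radius inversely proportional to the number of visits to $z$. Then $\beta\le1$, while $M$ and $I_K$ are of order at most $\Gamma SAH\iota^2$. See Appendix B.

## VI. Lower bounds on the Bayesian regret

### A. Tree MDPs

Let $A\ge3$. Fix an integer $N\ge1$ and branching numbers $c_1,\dots,c_{h_m-1}\in\{1,\dots,A-1\}$. Put $w_h=c_1\cdots c_{h-1}$ and $w=w_{h_m}$. The MDP has $N$ disjoint trees and two absorbing states, *win* and *out*, in which nothing is paid. The initial state is a uniformly chosen root.

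- At a step $h<h_m$, a node has $c_h$ actions leading to distinct children. Its other actions are *exits*.
- At a step $h\ge h_m$, a node has one exit, one action that stays at the node, and $A-2$ *tests*.
- An exit at step $h$ leads to *out* and pays $(H-h+1)/(2H)$.
- A test $z$ leads to *win* and pays $1$ if $\Theta_z=1$. Otherwise it leads to *out* and pays $0$.

No other transition pays anything. Each tree has $L=w(A-2)(H+1-h_m)$ tests. The coordinates $\Theta_z$ are independent Bernoulli variables of mean $u/L$, where $0<u\le1/2$.

Reusing labels across steps, the MDP needs $Nw+2$ states. It satisfies $\Gamma=1$ and
$$C_h\le w+2,\qquad \mathrm{Ent}(\Theta)\le Nu\log(eL/u).\tag{2}$$
Define $\Lambda=L\prod_{j=2}^m w_{h_j}$.

**Lemma 4.** If $4Ku^m\le N\Lambda$, then $\mathrm{BR}_K\ge Ku/8$.

*Proof.* No information arrives in an episode before its last draw, so the two versions of the algorithm coincide. Exit rewards are positive and strictly decreasing in $h$. Hence $\pi_\theta$ moves to a child only if a test with $\theta_z=1$ lies below it, and plays a test $z$ only if $\theta_z=1$.

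Call a tree *solved* once a winning test in it has been played. Condition on $D_k$ and on starting in an unsolved tree. Then $\Theta$ and the $m$ draws are independent. In each of them, a given test of this tree wins with probability at most $u/L$.

Fix a test $z$. For the agent to play $z$ and win, each draw $j<m$ must contain a winning test below the ancestor of $z$ at step $h_{j+1}$. This has probability at most $u/w_{h_{j+1}}$. In addition, $z$ must win both in the last draw and in $\Theta$. Summing over $z$, the episode solves the tree with probability at most
$$\gamma=L\,(u/L)^2\prod_{j=2}^m\frac{u}{w_{h_j}}=\frac{u^{m+1}}\Lambda .$$

The expected number of trees solved before any given episode is thus at most $K\gamma$. The tree of that episode is solved by its end with probability at most $K\gamma/N+\gamma\le u/2$. So the agent's expected return is at most $1/2+u/4$.

A tree contains a winning test with probability at least $1-e^{-u}\ge3u/4$. The optimal expected return is therefore at least $1/2+3u/8$. ∎

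### B. Matching bounds

In the next two propositions, $A\ge3$ and all blocks have the same length $H/m$.

**Proposition 3.** Let $S\ge3$ and $H\ge\log_2^2S$. For every $K$, there is a prior on deterministic MDPs with $S$ states such that
$$\mathrm{BR}_K\ge\tfrac1{200}\min\big\{K,\;S(AH)^{1/m}K^{1-1/m}\big\}.$$

**Proposition 4.** Let $C\ge3$ be an integer, $H\ge\log_2^2C$, and $\iota'=\log(6CAHK)$. For every $\eta\ge\iota'$, there is a prior with $\mathrm{Ent}(\Theta)\le\eta$ and $\max_hC_h\le C$ such that
$$\mathrm{BR}_K\ge\tfrac1{200}\min\big\{K,\;(C^mAH\eta/\iota')^{1/(m+1)}K^{1-1/(m+1)}\big\}.$$

*Intuition of the proofs.* Both use trees that branch in two until they reach the allowed width. Proposition 3 uses one tree, and Proposition 4 uses as many trees as the entropy budget allows. The parameters are chosen in Appendix C.

**Remark 3.** Propositions 1 and 4 differ by a factor $O(m\,\iota'^{1/(m+1)})$. Propositions 2 and 3 differ by a factor $O(m(\Gamma\iota^2)^{1/m})$. In tabular MDPs, a second draw therefore preserves the rate $\sqrt K$, but raises the dependence on the number of states from $\sqrt S$ to at least $S$. A third draw raises the rate to $K^{2/3}$. These losses come from the algorithm: on the prior of Proposition 3, trying each test once has regret at most $SAH$.

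We now specialize to resampling at every step.

**Corollary 1.** Let $m=H\ge2$ and $A\ge3$.

1. Suppose $S\ge3$ and $H\ge\log_2^2S$, and let $B=\min\{K,SA^{1/H}K^{1-1/H}\}$. The supremum of $\mathrm{BR}_K$ over all problems with $S$ states lies between $B/200$ and $320H\iota^{2/H}B$.
2. For any number of states, any discrete prior, and any $\varepsilon>0$, we have $\mathrm{BR}_K\le\varepsilon K$ whenever
$$K\ge2\,\mathrm{Ent}(\Theta)\,A^{H(H+1)/2}\,(100H/\varepsilon)^{H+1}.$$
Conversely, some prior with $\mathrm{Ent}(\Theta)\le H\log A$ has $\mathrm{BR}_K\ge K/16$ for all $K\le\frac12(A-1)^{H(H+1)/2}$.

*Proof.* The first claim follows from Propositions 2 and 3, since $\Gamma^{1/H}\le2$ and $1\le H^{1/H}\le1.45$.

For the second claim, apply Proposition 1 with $\Psi\le A^{H(H-1)/2}$ and $G\le2A^H$. For its converse, apply Lemma 4 with $N=1$, $u=1/2$, and $c_h=A-1$. Then $\Lambda\ge\frac12(A-1)^{H(H+1)/2}$ and $L\le A^H$, so (2) gives $\mathrm{Ent}(\Theta)\le\frac12\log(2eA^H)\le H\log A$. ∎

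### C. A fixed prior

The prior of Proposition 3 depends on $K$, but the exponent does not rely on this. Consider a single node and two actions. One action is an exit that pays $1/2$ at every step and is preferred in ties. The other stays at the node when $h<H$. At step $H$, it is a test that pays $1$ with probability $\Theta$ and $0$ otherwise.

**Proposition 5.** If $\Theta$ is uniform on $[0,1]$, then for every choice of blocks and every $K$,
$$\mathrm{BR}_K\ge\frac{K^{1-1/m}}{100\log_2^2(2K)}.$$

*Intuition of the proof.* After about $\log_2(K)/m$ initial failures, the $m$ draws are unlikely ever to agree on another test. Such a start has probability of order $K^{-1/m}$ when $\Theta$ is slightly above $1/2$. See Appendix C.

## VII. Conclusion

We determined the worst-case regret exponent of posterior sampling with $m\ge2$ draws per episode. It is $1-1/m$ for tabular MDPs, and $1-1/(m+1)$ under bounds on entropy and coverability. An exact predictor of the optimal action, sampled independently at every step, therefore learns under every prior, at a rate that deteriorates with the horizon.

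Our bounds leave a gap of a factor $m$ and logarithms. For dense transitions they also leave a factor $S^{1/m}$, which is at most $2$ once $m\ge\log_2S$.

## Appendix A. Proofs of the lemmas

### Proof of Lemma 1

Work under $P$. Let $\mathcal F_{h-1}=\sigma(Z_1,\dots,Z_h)$ for $h\le H$, and $\mathcal F_H=\sigma(T)$. Put
$$e_h=e(Z_h),\qquad \xi_h=\sqrt{p_{\theta'}(S_{h+1}|Z_h)/p_\theta(S_{h+1}|Z_h)}.$$
Then $e_h$ is $\mathcal F_{h-1}$-measurable, and
$$\mathbb E[\xi_h|\mathcal F_{h-1}]=1-e_h,\qquad \mathbb E[\xi_h^2|\mathcal F_{h-1}]\le1.$$
The strategy is the same under both laws, so $P'(T)/P(T)=\prod_h\xi_h^2$.

*(a)* Let $\chi_h=\mathbb 1\{e_1+\dots+e_h\le1\}$, which is $\mathcal F_{h-1}$-measurable. Define
$$\psi_h=\Big(1-\prod_{i\le h:\,\chi_i=1}\xi_i\Big)_+^2,\qquad v_h=2\sum_{i\le h}\chi_ie_i,\qquad \delta_h=v_h-v_{h-1}.$$
For $x\ge0$ and $y=\min\{x,1\}$,
$$\mathbb E[(1-x\xi_h)_+^2|\mathcal F_{h-1}]\le\mathbb E[(1-y\xi_h)^2|\mathcal F_{h-1}]\le(1-x)_+^2+2e_h .$$
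Hence $\mathbb E[\psi_h|\mathcal F_{h-1}]\le\psi_{h-1}+\delta_h$. Concavity of the square root then gives
$$\begin{aligned}\mathbb E\big[\sqrt{\psi_h+v_h}\,\big|\mathcal F_{h-1}\big]-\sqrt{\psi_{h-1}+v_{h-1}}&\le\sqrt{\psi_{h-1}+v_{h-1}+2\delta_h}-\sqrt{\psi_{h-1}+v_{h-1}}\\&\le\sqrt{v_{h-1}+2\delta_h}-\sqrt{v_{h-1}}\\&\le2\big(\sqrt{v_h}-\sqrt{v_{h-1}}\big).\end{aligned}$$
Summing over $h$ and using $v_H\le2e\langle T\rangle$ yields $\mathbb E\sqrt{\psi_H}\le2\sqrt2\,\mathbb E\sqrt{e\langle T\rangle}$. Finally, since $(1-x^2)_+\le2(1-x)_+$,
$$\mathrm{TV}(P,P')=\mathbb E\Big(1-\prod_h\xi_h^2\Big)_+\le2\,\mathbb E\sqrt{\psi_H}+P(\chi_H=0)\le(4\sqrt2+1)\,\mathbb E\sqrt{e\langle T\rangle}.$$

*(b)* Let $U_h=\prod_{i\le h}\xi_i$ and $\alpha=\mathrm{Hel}^2(P,P')=1-\mathbb EU_H$. Let $\sigma$ be the first $h$ with $U_h<1/2$, or $H$ if there is none. Then
$$1-\mathbb EU_\sigma=\mathbb E\sum_{h\le\sigma}U_{h-1}e_h\le\mathbb E\sum_{h\le H}U_{h-1}e_h=\alpha .$$
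As $U_{h-1}\ge1/2$ for $h\le\sigma$, we get $\mathbb E\sum_{h\le\sigma}e_h\le2\alpha$. As $\mathbb EU_\sigma^2\le1$, we also get $\mathbb E(1-U_\sigma)^2\le2\alpha$, so $P(\sigma<H)\le8\alpha$. The claim follows from $e\langle T\rangle\le\sum_{h\le\sigma}e_h+\mathbb 1\{\sigma<H\}$. ∎

### Proof of Lemma 2

*Segments.* Let $\tau_j=(S_{h_j},A_{h_j},\dots,S_{h_{j+1}})$ be the $j$-th segment of the trajectory. For a segment $x$ starting at $s$, let $\kappa_j(x)$ be the probability that $\pi^j$ produces $x$ when started from $s$ at step $h_j$, averaged over $\pi^j$. Under $Q$, a trajectory has probability $\rho(s_1)\prod_j\kappa_j(\tau_j)$.

Write $g_j(s)=g_\theta(h_j,s)$, so that $g_1=\rho$. Given all the policies, their splice reaches $s$ at step $h_j$ with probability at most $g_j(s)$. Therefore
$$P(\tau_j=x)\le g_j(s)\,\kappa_j(x).\tag{3}$$

Define
$$b_j=\min\Big\{1,\;m\!\!\sum_{h\in\text{block }j}\!\!f(Z_h)\Big\}^{1/2},\qquad b=\max_jb_j,\qquad u=\mathbb E_Pb,\qquad W=\sum_{j=1}^m\mathbb E_Q\,b_j^m .$$
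Each $b_j$ is a function of $\tau_j$, and $b\ge\sqrt{f\langle T\rangle}$. Since $b_j^m\le b_j^2$, we have $W\le m\,\mathbb E_Qf\langle T\rangle$. We will prove
$$u^m\le W\prod_{j=2}^m(C_{h_j}+1).\tag{4}$$
This implies the lemma, because $C_{h_j}+1\le2C_{h_j}$ and $(m2^{m-1})^{1/m}\le5/2$.

*Tilting.* Assume $u>0$, and let $\mu$ be the law with density $b/u$ with respect to $P$. Let $J$ be the first index with $b_J=b$. Introduce a symbol $\dagger$ and set
$$X_j=(\tau_j,\mathbb 1\{J=j\}),\quad Y_j=S_{h_j}\quad\text{for }j\le J,\qquad\qquad X_j=Y_j=\dagger\quad\text{for }j>J.$$
We call $X_J$ the *marked* segment. The variable $Y_j$ is a function of $X_j$. For $j\ge2$, it is also a function of $X_{j-1}$.

Let $\kappa_j$ ignore the mark, and put $\kappa_j(\dagger)=g_j(\dagger)=1$ for $j\ge2$. Take a value $x$ with $\mu(X_j=x)>0$, and let $y$ be the corresponding value of $Y_j$. By (3),
$$u\,\mu(X_j=x)\,\mathbb E_\mu[1/b\mid X_j=x]\le P(X_j=x)\le g_j(y)\kappa_j(x).$$
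Take logarithms, apply Jensen's inequality, and average over $x$. With entropies computed under $\mu$, this gives
$$\mathbb E_\mu\log\kappa_j(X_j)\ge\log u-\mathrm{Ent}(X_j)-\mathbb E_\mu\log b-\mathbb E_\mu\log g_j(Y_j).\tag{5}$$

*Gluing.* Let $\tilde\mu$ be the following Markov chain. Draw $X_1$ from its law under $\mu$. For $j\ge2$, read $Y_j$ from $X_{j-1}$ and draw $X_j$ from its conditional law given $Y_j$ under $\mu$. By induction, each $X_j$ has the same law under $\tilde\mu$ as under $\mu$. Moreover,
$$\mathrm{Ent}(\tilde\mu)=\sum_{j=1}^m\mathrm{Ent}(X_j)-\sum_{j=2}^m\mathrm{Ent}(Y_j).\tag{6}$$

Under $\tilde\mu$, the first entry is a segment and the last is never an unmarked segment. An unmarked segment is followed by a segment that starts where it ends. A marked segment is followed only by $\dagger$. Thus a realization encodes, injectively, an index $J$ and a partial trajectory $\tau_1,\dots,\tau_J$. Give it the weight
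$$\omega=\rho(Y_1)\,b_J(\tau_J)^m\prod_{j=1}^m\kappa_j(X_j).$$
The weights of all such sequences sum to $W$. By Jensen's inequality,
$$\log W\ge\mathbb E_{\tilde\mu}\log(\omega/\tilde\mu)=\mathbb E_{\tilde\mu}\log\omega+\mathrm{Ent}(\tilde\mu).$$

The function $\log\omega$ is a sum of functions of single coordinates $X_j$, since the term $m\log b_J$ belongs to the marked coordinate. Its expectation is therefore the same under $\tilde\mu$ and $\mu$, and under $\mu$ we have $b_J=b$. Substituting (5) and (6), the terms in $\log b$, $\mathrm{Ent}(X_j)$, and $\log\rho$ cancel. What remains is
$$\log W\ge m\log u-\sum_{j=2}^m\big(\mathrm{Ent}(Y_j)+\mathbb E_\mu\log g_j(Y_j)\big).$$
By Jensen's inequality, the $j$-th summand is at most $\log\sum_yg_j(y)\le\log(C_{h_j}+1)$. This proves (4). ∎

### Proof of Lemma 3

Given $D_k$, let $\mathbb P_k$ be the law of $(\Theta,T_k)$. Let $\mathbb Q_k$ be its law if episode $k$ were played by the frozen version.

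*A frozen episode.* Condition on $D_k$, and let $\Theta,\Theta_1,\dots,\Theta_m$ be independent with law $\nu_k$. For $1\le j\le m+1$, define
$$\sigma_j(\theta)=[\pi_{\Theta_1},\dots,\pi_{\Theta_{j-1}},\pi_\theta,\dots,\pi_\theta].$$
Then $\sigma_1(\Theta)=\pi_\Theta$, and $\sigma_{m+1}(\Theta)$ is the policy of the frozen agent.

The policies $\sigma_{j+1}(\Theta)$ and $\sigma_j(\Theta_j)$ agree on the first $j$ blocks, and the former is optimal for $\Theta$ afterwards. Hence $V_\Theta(\sigma_{j+1}(\Theta))\ge V_\Theta(\sigma_j(\Theta_j))$. Telescoping gives
$$\begin{aligned}\mathbb E_{\mathbb Q_k}[V_\Theta(\pi_\Theta)-R]&\le\sum_{j=1}^m\mathbb E\big[V_\Theta(\sigma_j(\Theta))-V_\Theta(\sigma_j(\Theta_j))\big]\\&=\sum_{j=1}^m\mathbb E\big[V_{\Theta_j}(\sigma_j(\Theta_j))-V_\Theta(\sigma_j(\Theta_j))\big].\end{aligned}$$
The equality holds because $\Theta$ and $\Theta_j$ have the same law given $\Theta_1,\dots,\Theta_{j-1}$.

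Let $T$ be the trajectory of $\sigma_j(\Theta_j)$ under $\Theta$. Since returns lie in $[0,1]$, Lemma 1(a) bounds the $j$-th term by
$$7\,\mathbb E\sqrt{e_{\Theta,\Theta_j}\langle T\rangle}\le7\,\mathbb E\sqrt{f_k\langle T\rangle}+7\,\mathbb E\sum_h\mathbb 1\{e_{\Theta,\Theta_j}(Z_h)>f_k(Z_h)\}.$$
The last expectation is at most
$$\beta_k=\mathbb E\Big[\sum_zg_\Theta(z)\mathbb 1\{e_{\Theta,\Theta'_k}(z)>f_k(z)\}\Bigm|D_k\Big].$$

For the other expectation, condition also on $\Theta$. Then $f_k$ is fixed, and each of the $m$ policies in $\sigma_j(\Theta_j)$ has the law of $\pi_{\Theta_1}$. Making them independent gives the frozen agent. Lemma 2, followed by Jensen's inequality over $\Theta$, yields
$$\mathbb E_{\mathbb Q_k}[V_\Theta(\pi_\Theta)-R]\le7m\beta_k+18m\big(\Psi\,\mathbb E_{\mathbb Q_k}f_k\langle T\rangle\big)^{1/m}.\tag{7}$$

*The actual episode.* For the frozen version, $\mathbb P_k=\mathbb Q_k$. For the updated version, adjoin the draws to both laws. The two processes differ only in drawing from $\nu_{k,j}$ instead of $\nu_k$. The data processing inequality and the chain rule give
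$$\mathbb E\,\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)\le\sum_{j=1}^m\mathbb E\,\mathrm{KL}(\nu_{k,j}\|\nu_k)\le m\,\mathrm I(\Theta;T_k|D_k).$$
The second step holds because each summand is the conditional mutual information between $\Theta$ and a prefix of $T_k$. In both versions, therefore, $\sum_k\mathbb E\,\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)\le mI_K$.

By Pinsker's inequality and the Cauchy–Schwarz inequality, replacing every $\mathbb P_k$ by $\mathbb Q_k$ changes the total expected return by at most $\sqrt{mKI_K/2}$. It does not change the law of $\Theta$. By (1),
$$\sum_k\mathbb E\,\mathbb E_{\mathbb Q_k}f_k\langle T\rangle\le2(M+mI_K).$$
Now average (7) over $D_k$, sum over $k$, and use the concavity of $x^{1/m}$. ∎

## Appendix B. Proofs of the upper bounds

### Proof of Proposition 1

Fix $t\ge1$. Given $D_k$ and $\Theta=\theta$, let $f_k(z)$ be the smallest $x\ge0$ with $\nu_k\{\theta':e_{\theta,\theta'}(z)>x\}\le1/t$. Then $\beta\le KG/t$, and for every $z$,
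$$\nu_k\{\theta':e_{\theta,\theta'}(z)\ge f_k(z)\}\ge1/t.$$

Fix a trajectory $T$ with $y=\sum_hf_k(Z_h)>0$, and set
$$\lambda(\theta')=\frac1y\sum_hf_k(Z_h)\,\mathbb 1\{e_{\theta,\theta'}(Z_h)\ge f_k(Z_h)\}\in[0,1].$$
We have $e_{\theta,\theta'}\langle T\rangle\ge\min\{1,\lambda(\theta')y\}\ge\lambda(\theta')f_k\langle T\rangle$, and $\int\lambda\,d\nu_k\ge1/t$. Thus
$$f_k\langle T\rangle\le t\int e_{\theta,\theta'}\langle T\rangle\,\nu_k(d\theta'),\tag{8}$$
which also holds when $y=0$.

Given $D_k$, the agent follows a fixed strategy in episode $k$. Let $P_\theta$ be its trajectory law under $\theta$, and let $\bar P=\int P_\theta\,\nu_k(d\theta)$. With expectations conditional on $D_k$,
$$\mathbb E\,\mathrm{Hel}^2(P_\Theta,P_{\Theta'_k})=\mathbb E\big\|\sqrt{P_\Theta}-\mathbb E\sqrt{P_\Theta}\big\|_2^2\le\mathbb E\big\|\sqrt{P_\Theta}-\sqrt{\bar P}\big\|_2^2\le\mathbb E\,\mathrm{KL}(P_\Theta\|\bar P).$$
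The right-hand side averages to $\mathrm I(\Theta;T_k|D_k)$. Together with (8) and Lemma 1(b), this gives $M\le10tI_K$.

Since $(2(10+m))^{1/m}\le5$, Lemma 3 gives
$$\frac{\mathrm{BR}_K}K\le\sqrt{\frac{mI_K}{2K}}+\frac{7mG}t+90m\Big(\frac{\Psi tI_K}K\Big)^{1/m}.$$
Let $u=(\Psi GI_K/K)^{1/(m+1)}$. If $u>1$, the claim is trivial. If $u=0$, let $t\to\infty$. Otherwise take $t=G/u\ge1$. The three terms are then at most $mu$, $7mu$, and $90mu$. ∎

### Proof of Proposition 2

Let $n_k(z)$ be the number of visits to $z$ before episode $k$. Let $\hat p_k(\cdot|z)$ be the empirical law of the next state on those visits. Set
$$\lambda=(\Gamma+2)\iota,\qquad f_k(z)=\frac{2\lambda}{\max\{1,n_k(z)\}},\qquad E=\Gamma SAH\iota^2 .$$

*The term $\beta$.* Given $\Theta$, the successive outcomes at $z$ can be generated in advance as an i.i.d. sequence. For $n$ samples from a law $p$ with at most $\Gamma$ atoms, the empirical law satisfies $\mathbb P(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^\Gamma e^{-nx}$ [17, Theorem 11.2.1]. A union bound over $n\le K$ shows that the event
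$$n_k(z)\ge1\quad\text{and}\quad\mathrm{KL}\big(\hat p_k(\cdot|z)\,\|\,p_\Theta(\cdot|z)\big)>\lambda/n_k(z)$$
has probability at most $Ke^{-2\iota}$. The same holds with $\Theta'_k$ in place of $\Theta$, because $(D_k,\Theta'_k)$ and $(D_k,\Theta)$ have the same law.

Outside these two events, the triangle inequality for $\mathrm{Hel}$ gives $e_{\Theta,\Theta'_k}(z)\le f_k(z)$ when $n_k(z)\ge1$. When $n_k(z)=0$, this inequality holds because $2\lambda\ge1$. Hence $\beta\le2SAHK^2e^{-2\iota}\le1$.

*The term $M$.* Each triple is visited at most once per episode, so
$$M\le2\lambda SAH(2+\log K)\le12E.$$

*The term $I_K$.* The transition counts are a sufficient statistic for $\Theta$. At each $z$, at most $\Gamma$ counts are nonzero, so they take at most $(S(K+1))^\Gamma$ joint values. Thus $I_K\le\Gamma SAH\log(S(K+1))\le E$.

Let $X=(\Psi E)^{1/m}K^{1-1/m}\ge1$. If $\Psi E>K$, then $\mathrm{BR}_K\le K\le X$. Otherwise $\sqrt{KE}\le X$, and Lemma 3 gives
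$$\mathrm{BR}_K\le mX+7m+18m\,(2(12+m))^{1/m}X\le110\,mX.$$
The proposition follows from $\Psi\le S^{m-1}$. ∎

## Appendix C. Proofs of the lower bounds

### Proofs of Propositions 3 and 4

Let $C\ge3$ be an integer with $H\ge\log_2^2C$. For Proposition 3, take $C=S$. Let $w=2^d$ be the largest power of two not exceeding $C-2$. Then $w\ge C/3$ and $d^2\le H$.

Write $\ell=H/m$. Since $h_m-1=H-\ell\ge\max\{1,d^2/2\}\ge d$, we may take $c_h=2$ for $h\le d$ and $c_h=1$ afterwards. This gives $w_{h_j}=2^{\min\{d,(j-1)\ell\}}$. We also have
$$\sum_{i\ge1}(d-i\ell)_+\le\frac{d^2}{2\ell}\le\frac m2,\qquad L\ge\frac{wAH}{3m}.$$
Using $(3m)^{1/m}\le\sqrt6$, we obtain
$$\Lambda\ge\frac{2^{-m/2}w^mAH}{3m}\ge(C/12)^mAH.\tag{9}$$

For Proposition 3, take $N=1$ and $u=\frac12\min\{1,(\Lambda/K)^{1/m}\}$. The MDP needs $w+2\le S$ states, and $4Ku^m\le\Lambda$. Lemma 4 and (9) give the result.

For Proposition 4, take
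$$u=\frac12\min\Big\{1,\Big(\frac{\Lambda\eta}{K\iota'}\Big)^{1/(m+1)}\Big\},\qquad N=\Big\lceil\frac{4Ku^m}\Lambda\Big\rceil .$$
Since $u\ge1/(2K)$ and $L\le CAH$, we have $\log(eL/u)\le\iota'$. By (2), $C_h\le C$ and
$$\mathrm{Ent}(\Theta)\le\Big(\frac{4Ku^{m+1}}\Lambda+u\Big)\iota'\le\frac\eta2+\frac{\iota'}2\le\eta .$$
Lemma 4 and (9) again give the result. ∎

### Proof of Proposition 5

The policy $\pi_\theta$ exits at every step if $\theta\le1/2$, and never exits otherwise. A test is therefore played exactly when all $m$ draws exceed $1/2$.

Let $n\ge0$ be the smallest integer with $2^{-m(n+1)}\le1/(2K)$. Then $2^{-n}\ge(2K)^{-1/m}$ and $n\le\frac12\log_2(2K)\le K/2$.

Generate the outcomes of the successive tests in advance. Given $\Theta$, the first $n$ are failures with probability $(1-\Theta)^n$. After these failures the posterior is $\mathrm{Beta}(1,n+1)$, which gives mass $2^{-(n+1)}$ to $(1/2,1]$. Conditionally on $\Theta$ and on these failures, a union bound shows that an $(n+1)$-th test is played with probability at most $K2^{-m(n+1)}\le1/2$.

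Given $\Theta$ and the draws, the expected regret of an episode is nonnegative. It equals $(\Theta-1/2)_+$ if no test is played. Therefore
$$\mathrm{BR}_K\ge\frac{K-n}2\int_{1/2}^1(\theta-\tfrac12)(1-\theta)^n\,d\theta=\frac{(K-n)\,2^{-n}}{8(n+1)(n+2)}\ge\frac{K^{1-1/m}}{100\log_2^2(2K)}.$$
The last step uses $(n+1)(n+2)\le\frac{15}4\log_2^2(2K)$. ∎
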